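# Universal Acceleration for Compressed Gradient Descent: Optimal Rates without Knowledge of Smoothness or Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADIANA method of Li, Kovalev, Qian and Richtárik (2020) combines acceleration with unbiased gradient compression. Its guarantee, and the optimal one later proved by He, Huang and Yuan (2023), require Lipschitz gradients, strong convexity, and the values of both constants $L$ and $\mu$. We give a method, UDIANA, that removes these requirements. For $n$ workers and compression parameter $\omega$, it attains the optimal rate $O\big((\omega+(1+\omega/\sqrt n)\sqrt{L/\mu})\log\frac1\epsilon\big)$ in expected communication rounds. It does so without knowing $L$ or $\mu$, without an extra logarithmic factor, and under quadratic growth alone. The same algorithm handles Hölder continuous gradients of unknown exponent $\nu\in(0,1]$ and growth of unknown order $q\ge2$. Its leading term is then the optimal uncompressed complexity multiplied by $1+\omega/n^{(1+\nu)/(1+3\nu)}$. We prove a matching lower bound for zero-respecting methods.

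## 1 Introduction

In distributed and federated learning, $n$ workers and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{P(x):=f(x)+\psi(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Worker $i$ holds the convex loss $f_i$. The server holds the proper closed convex regularizer $\psi$. We assume that a minimizer exists. We write $P^*$ for the optimal value and $\operatorname{dist}(x)$ for the distance from $x$ to the set of minimizers.

Messages from the workers are expensive, so they are compressed. The goal is to solve (1) in few rounds of compressed messages.

### 1.1 Accelerated methods with compressed communication

Suppose the $f_i$ are $L$-smooth and $f$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. DIANA (Mishchenko et al., 2019) converges linearly by compressing the difference between each gradient and a learned shift. Li et al. (2020, Theorem 4) accelerated it.

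He et al. (2023) sharpened that analysis to $\widetilde O\big((\omega+(1+\omega/\sqrt n)\sqrt\kappa)\log\frac1\epsilon\big)$ rounds and proved a matching lower bound for linear-spanning methods. This remains the benchmark (Condat et al., 2026). Other extensions cover convex objectives (Li and Richtárik, 2021), bidirectional compression (Tyurin and Richtárik, 2023) and biased compressors (Gao et al., 2025).

All of these accelerated methods assume Lipschitz gradients and set their parameters from $L$. Their linear rates also need $\mu$. Both constants depend on data that the server never sees.

### 1.2 Methods that adapt to the problem

Without compression, the optimal rates under Hölder smoothness and growth go back to Nemirovski and Nesterov (1985). Nesterov (2015) adapts to unknown smoothness. The restart schemes of Roulet and d'Aspremont (2020) and Renegar and Grimmer (2022) also adapt to growth, with a logarithmic overhead when $P^*$ is unknown. Restarts can instead be triggered by a stationarity measure (Ito and Fukuda, 2021; Lan et al., 2023; Zhang and Sra, 2025). These schemes rely on exact gradients, which our server does not have.

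For finite sums, Rodomanov et al. (2024) give a variance-reduced method that adapts to Hölder smoothness. It uses full gradients and a known domain diameter. Its dependence on $n$ is the finite-sum counterpart of ours. For general stochastic oracles, adaptation has an unavoidable cost (Carmon and Hinder, 2024).

## 2 Contributions

Compression turns exact gradients into stochastic ones, which raises the following question.

> *Can a compressed method reach the optimal accelerated rate without being told how smooth or how convex the problem is?*

We show that it can.

**Table 1.** Lipschitz gradients. The number of rounds is the last column times $\log\frac1\epsilon$.

| Method | Curvature | Needs | Rate |
|---|---|---|---|
| ADIANA (Li et al., 2020) | strong convexity | $L,\mu,\omega$ | $\omega+\big(1+\frac{\omega^{3/4}}{n^{1/4}}+\frac{\omega}{\sqrt n}\big)\sqrt\kappa$ |
| ADIANA (He et al., 2023) | strong convexity | $L,\mu,\omega$ | $\omega+\big(1+\frac{\omega}{\sqrt n}\big)\sqrt\kappa$ |
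| **UDIANA (Corollary 1)** | quadratic growth | $\omega$ | $\omega+\big(1+\frac{\omega}{\sqrt n}\big)\sqrt\kappa$ |

### 2.1 The optimal rate without $L$, $\mu$ or strong convexity

UDIANA attains the rate in Table 1 whenever $P(x)-P^*\ge\frac\mu2\operatorname{dist}(x)^2$. This includes problems with many minimizers, such as rank-deficient least squares. To our knowledge, no earlier compressed method reaches this rate without the two constants.

### 2.2 Hölder gradients and general growth

Suppose the gradients are $\nu$-Hölder with constant $L$, and $P(x)-P^*\ge\frac\mu2\operatorname{dist}(x)^q$. Define

$$n_\nu:=n^{\frac{1+\nu}{1+3\nu}},\qquad \chi:=1+\frac{\omega}{n_\nu},\qquad N_\epsilon:=\Big(\frac{L\,(\epsilon/\mu)^{(1+\nu)/q}}{\epsilon}\Big)^{\frac2{1+3\nu}}. \tag{2}$$

**Table 2.** Rounds to reach $\mathbb E P(x)-P^*\le\epsilon$, for $q\ge2$ and $q>1+\nu$.

| Result | Rounds |
|---|---|
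| No compression, known constants (Nemirovski and Nesterov, 1985) | $O(N_\epsilon)$ |
| **UDIANA, with $\nu,L,q,\mu$ unknown (Corollary 2)** | $O\big(\chi N_\epsilon+(1+\omega)\log\frac1\epsilon\big)$ |
| **Lower bound (Theorem 3)** | $\Omega(\chi N_\epsilon)$ |

Compression therefore leaves the leading term unchanged exactly when $\omega=O(n_\nu)$. This threshold is $\sqrt n$ at $\nu=1$ and approaches $n$ as $\nu\to0$.

### 2.3 What the method uses

Our setting differs from that of ADIANA in four ways.

- The number of rounds is random, and we bound its expectation.
- Workers evaluate $f_i$ as well as $\nabla f_i$.
- The server's proximal steps are restricted to a ball. This needs no communication.
- Workers occasionally send a header of $O(\log\log(4n))$ bits. Remark 1 removes it, at a polylogarithmic cost in the additive $\omega$ term only.

The numerical constants are large and chosen for ease of proof. We report no experiments.

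## 3 Randomized Compression Operators

**Definition 1.** A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an $\omega$-compressor if $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$.

For example, keeping $k$ random coordinates and scaling them by $d/k$ gives $\omega=d/k-1$.

In one *round*, the server broadcasts and each worker $i$ returns one vector compressed by an $\omega$-compressor $\mathcal C_i$. Every call uses independent randomness.

For a family $v=(v_1,\dots,v_n)$, write

$$\bar v:=\frac1n\sum_iv_i,\qquad \|v\|_\circ^2:=\frac1{n^2}\sum_i\|v_i\|^2.$$

Let $\nabla\mathbf f(x):=(\nabla f_i(x))_{i=1}^n$, and fix $m:=\lceil32(1+\omega)\rceil$.

The operation $\tilde v=\mathrm{Send}(v)$ takes $m$ rounds and sets $\tilde v_i$ to the average of $m$ independent copies of $\mathcal C_i(v_i)$. By independence,

$$\mathbb E\tilde v=v,\qquad \mathbb E\|\bar{\tilde v}-\bar v\|^2=\mathbb E\|\tilde v-v\|_\circ^2\le\tfrac1{32}\|v\|_\circ^2. \tag{3}$$

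## 4 Universal CGD: A Single Ball

**Assumption 1.** Each $f_i$ is convex and differentiable on $\mathbb R^d$. For some $\nu\in(0,1]$ and $L>0$, we have $\|\nabla f_i(x)-\nabla f_i(u)\|\le L\|x-u\|^\nu$ for all $i,x,u$.

Convexity of each $f_i$ is not listed in Theorem 4 of Li et al. (2020), but its proof uses it.

Fix a center $x\in\operatorname{dom}\psi$, a radius $R>0$ and a slope $s>0$. Define

$$\varphi(z):=\begin{cases}\psi(z)+\frac{s}{2R}\|z-x\|^2,&\|z-x\|\le R,\\+\infty,&\text{otherwise,}\end{cases}\qquad F:=f+\varphi,\qquad p:=\arg\min F.$$

This section minimizes $F$ to an accuracy of order $\tau$, where

$$\eta:=10^{-5},\qquad\tau:=\eta sR,\qquad\sigma:=\tau/50.$$

### 4.1 The Solve algorithm

A *trial* runs $K$ blocks of $m$ rounds and then tests its result. Its stepsize depends only on $K$, $R$ and $\tau$. Set $B_{-1}=0$ and $B_k=k^2$ for $k\ge0$, and define

$$a_k=B_k-\tfrac12(B_{k-1}+B_{k-2}),\qquad A=\sum_{k=1}^Ka_k=B_K+\tfrac12B_{K-1},\qquad M=\frac{\sigma A}{R^2},$$

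$$\theta_t=\frac{2t}{m(m+1)},\qquad\beta_t=\frac2{t+1},\qquad\alpha_{k,t}=a_k\theta_t,$$

$$U_k(w)=\frac{\frac12B_{k-1}y_{k-1}+\frac12B_{k-2}y_{k-2}+a_kw}{B_k}.$$

Note that $1\le a_k\le3k$, $A\ge K^2$ and $\sum_{t=1}^m\theta_t=1$.

**Algorithm 1: Trial$(x,R,s,h,\iota,K)$.** Here $h$ is a family of shifts and $\iota\ge0$ is an integer.

1. Set $v=w=y_0=y_{-1}=x$ and $h^0=h$.
2. For $k=1,\dots,K$:
   - For $t=1,\dots,m$:
     - Broadcast $u_{k,t}=U_k((1-\beta_t)w+\beta_tv)$.
     - From the replies, form $(g_{k,t})_i=h_i^{k-1}+\mathcal C_i(\nabla f_i(u_{k,t})-h_i^{k-1})$.
     - Update $v\leftarrow\arg\min_z\{\alpha_{k,t}(\langle\bar g_{k,t},z\rangle+\varphi(z))+\frac M2\|z-v\|^2\}$.
     - Update $w\leftarrow(1-\beta_t)w+\beta_tv$.
   - Set $y_k=U_k(w)$ and $h^k=\sum_t\theta_tg_{k,t}$.
3. Set $y=(B_Ky_K+\frac12B_{K-1}y_{K-1})/A$ and $G=\frac1A\sum_{k,t}\alpha_{k,t}g_{k,t}$. Worker $i$ forms
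$$\ell_i(z)=\frac1A\sum_{k,t}\alpha_{k,t}\big[f_i(u_{k,t})+\langle\nabla f_i(u_{k,t}),z-u_{k,t}\rangle\big],$$
together with $\delta_i=f_i(y)-\ell_i(y)\ge0$ and $e_i=\nabla\ell_i-G_i$.
4. Run the following tests in order, and reject at the first failure. If all pass, accept $y$.
   - **(a)** Require $\Phi(\bar G)\le\tau$, where $\Phi(g):=\max_z\{\langle g,y-z\rangle+\varphi(y)-\varphi(z)\}$.
   - **(b)** Worker $i$ reports the least $b_i\in\{1,2,4,\dots\}$ with $b_i\ge\frac{\delta_i}\tau+\frac{R^2\|e_i\|^2}{n\tau^2}$. All values above $3n$ share one overflow symbol. Require $\sum_ib_i\le3n$.
   - **(c)** Let $l_*=K+\iota$ if $\|y-x\|\le R/2$, and $l_*=K$ otherwise. Set $e^0=e$. For $l=1,\dots,l_*$, compute $c^l=\mathrm{Send}(e^{l-1})$, set $e^l=e^{l-1}-c^l$, and require $2R\|\bar c^l\|\le2^{-l}\tau$.

**Solve$(x,R,s,h,\iota)$** runs fresh trials with $K=1,2,4,\dots$ and returns the first accepted point. It does not change $h$.

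Step 2 nests the method of Lan (2012) inside an accelerated outer loop, as in Murata and Suzuki (2017). The anchors $y_{k-1},y_{k-2}$ play the role of Katyusha momentum (Allen-Zhu, 2017). We use two anchors so that consecutive blocks share one. The average gradient estimate of a block is then a good shift for the next block.

Step 4 checks an accuracy certificate in the spirit of Nemirovski et al. (2010). Test (c) uses repeated compression of a residual, as in Huang et al. (2022). The feature we exploit is that a worker knows its own compression error and can retransmit it. A general stochastic oracle does not allow this.

### 4.2 Convergence theory

Let $N(R,s):=(LR^\nu/s)^{2/(1+3\nu)}$ and $H:=\|\nabla\mathbf f(p)-h\|_\circ$. For a random variable $X$, write $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$.

**Theorem 1.** *Under Assumption 1, Solve terminates almost surely. Let $y$ be its output and let $I$ be the event $\|y-x\|\le R/2$. There is a random variable $\Upsilon\ge0$ such that*

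$$F(y)-F(p)\le(5+\Upsilon)\tau,\qquad\|\Upsilon\|_{L^2}\le\tfrac34,\qquad\|\Upsilon\mathbf 1_I\|_{L^2}\le\tfrac34\,5^{-\iota}.$$

*Apart from $m\iota$ rounds spent only on the event $I$, the expected number of rounds is*

$$O\Big((1+\omega)\big(1+\sqrt{H/s}\big)+\chi N(R,s)\Big). \tag{4}$$

The accuracy guarantee does not involve $\nu$, $L$ or the quality of the shifts. These affect only the running time.

### 4.3 Proof sketch

Let $D(z,u):=f(z)-f(u)-\langle\nabla f(u),z-u\rangle$ and $\Xi(t):=2n^{-1/2}L^{1/(1+\nu)}t^{\nu/(1+\nu)}$. The first lemma collects standard consequences of Hölder continuity.

**Lemma 1.** *For all $z,u$, all $t\ge0$ and all $\lambda>0$,*

$$D(z,u)\le L\lambda^{\nu-1}\|z-u\|^2+L\lambda^{1+\nu}, \tag{5}$$

$$\|\nabla\mathbf f(z)-\nabla\mathbf f(u)\|_\circ\le\Xi(D(z,u)),\qquad\Xi(t)^2\le\frac{4L\lambda^{\nu-1}}n\big(t+L\lambda^{1+\nu}\big). \tag{6}$$

Define the gap of a trial by $\Gamma:=F(y)-\min(\bar\ell+\varphi)$. Since $\bar\ell\le f$,

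$$F(y)-F(p)\le\Gamma=\bar\delta+\Phi(\nabla\bar\ell). \tag{7}$$

Both terms on the right are nonnegative, and $\Phi$ is $2R$-Lipschitz. The key lemma says that a long enough trial has a small gap and a small accumulated compression error.

**Lemma 2.** *Suppose that*

$$E_1:=\frac{LR^{1+\nu}}{(mK)^{\frac{1+3\nu}2}}\le\frac\sigma{1000},\qquad E_2:=\frac{LR^{1+\nu}}{(n_\nu K)^{\frac{1+3\nu}2}}\le\frac\sigma{1000},\qquad H\le\frac{\sigma K^2}{3R}. \tag{8}$$

*Then $\mathbb E\Gamma\le4\sigma$ and $\mathbb E\|\bar e\|^2=\mathbb E\|e\|_\circ^2\le2\sigma^2/R^2$.*

The test must also be reliable for trials that are too short.

**Lemma 3.** *For every $K$, conditionally on steps 1–3:*

1. *On acceptance, $\Gamma\le5\tau+2R\|\bar e^{l_*}\|$. Moreover, $\mathbb E[(2R\|\bar e^{l_*}\|)^2\mathbf 1_{\rm accept}]\le12\cdot32^{-l_*}\tau^2$.*
2. *If $S$ is the number of calls to Send in (c), then $\mathbb E[S\,\mathbf 1_{\rm reject}]=O(1)$.*

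*If (8) holds, the trial is accepted with unconditional probability at least $3/4$.*

Theorem 1 follows by summing over $K$. Full proofs are in Appendix A.1.

## 5 Universal CGD: The General Problem

### 5.1 The UDIANA algorithm

UDIANA works in stages and halves the slope after each one. Within a stage, it doubles the radius until Solve returns a point in the inner half of the ball.

**Algorithm 2: Universal DIANA (UDIANA).**

*Input:* a point $x^0$ with a subgradient $\psi'(x^0)\in\partial\psi(x^0)$, any $R_0>0$, and any positive $s_0\ge\frac1n\sum_i\|\nabla f_i(x^0)\|+\|\psi'(x^0)\|$.

Set $h=0$. For $j=0,1,2,\dots$:

1. Set $s_j=2^{-j}s_0$.
2. For $\iota=0,1,2,\dots$:
   - Set $R=2^\iota R_j$ and $h\leftarrow h+\mathrm{Send}(\nabla\mathbf f(x^j)-h)$.
   - Compute $y=\mathrm{Solve}(x^j,R,s_j,h,\iota)$.
   - Leave the loop if $\|y-x^j\|\le R/2$.
3. Set $x^{j+1}=y$, $\bar R_j=R$ and $R_{j+1}=\bar R_j/32$.

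A valid $s_0$ is obtained from one number per worker at the start. Overestimating it affects only logarithms.

### 5.2 Convergence theory

**Assumption 2.** There is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(2s)\le2\rho(s)$ such that $\operatorname{dist}(x)\le\rho(s)$ whenever $\partial P(x)$ contains a vector of norm at most $s$.

For $q\ge2$, consider the growth condition

$$P(x)-P^*\ge\tfrac\mu2\operatorname{dist}(x)^q\qquad\text{for all }x\in\operatorname{dom}\psi. \tag{9}$$

It implies Assumption 2 with $\rho(s)=(2s/\mu)^{1/(q-1)}$, because $P(x)-P^*\le\|g\|\operatorname{dist}(x)$ for $g\in\partial P(x)$. If $\operatorname{dom}\psi$ is bounded, no growth is needed: take $\rho$ equal to a bound on its diameter.

**Theorem 2 (main result).** *Let Assumptions 1 and 2 hold, and set $r_j:=\rho(s_j)+4^{-j}R_0$. For every $J\ge1$,*

$$\mathbb E\operatorname{dist}(x^J)^2\le16r_J^2,\qquad\mathbb EP(x^J)-P^*\le528\,s_Jr_J.$$

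*The expected number of rounds used to compute $x^J$ is at most*

$$C_\nu\bigg[(1+\omega)\Big(J+\log\frac{r_0}{R_0}\Big)+\chi\sum_{j<J}\Big(\frac{Lr_j^\nu}{s_j}\Big)^{\frac2{1+3\nu}}\bigg],$$

*where $C_\nu$ depends only on $\nu$.*

The algorithm does not use $\nu$, $L$ or $\rho$, so the theorem holds for all valid choices of them at once.

**Corollary 1 (Lipschitz gradients).** *Let $\nu=1$ and let (9) hold with $q=2$, as it does when $f$ is $\mu$-strongly convex. Here $r_0=2s_0/\mu+R_0$. For $\epsilon\le r_0^2$, UDIANA reaches $\mathbb E\operatorname{dist}(x^J)^2\le\epsilon$ in an expected number of rounds*

$$O\bigg(\Big(1+\omega+\Big(1+\frac\omega{\sqrt n}\Big)\sqrt{\frac L\mu}\Big)\log\frac{2r_0^2}\epsilon+T_0\bigg),\qquad T_0=(1+\omega)\log\frac{r_0}{R_0}+\chi\sqrt{\frac{LR_0}{s_0}}.$$

The start-up cost $T_0$ is absorbed by the first term whenever $\sqrt\epsilon\le R_0\le2s_0/\mu$. The choice $R_0=\sqrt\epsilon$ satisfies this unless $x^0$ is already an $\epsilon$-solution.

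**Corollary 2 (Hölder gradients).** *Let (9) hold with $q\ge2$ and $q>1+\nu$. Suppose $R_0\le\rho(s_0)$ and $\epsilon\le s_0\rho(s_0)$. UDIANA reaches $\mathbb EP(x^J)-P^*\le\epsilon$ in an expected number of rounds*

$$O_{\nu,q}\Big(\chi N_\epsilon+(1+\omega)\log\frac{2s_0r_0^2}{\epsilon R_0}\Big).$$

### 5.3 Proof sketch

We track $Z_j:=\max\{R_j,4\operatorname{dist}(x^j)\}$. One stage contracts this quantity, up to an additive term set by the current slope.

**Lemma 4.** *Conditionally on the start of stage $j$, the stage ends almost surely, and*

$$\|\bar R_j\|_{L^4}\le3Z_j,\qquad\|(Z_{j+1}-4\rho(s_j))_+\|_{L^2}\le Z_j/4.$$

*Moreover, there are random variables $\gamma_j\ge0$, determined before stage $j$, with $\|\gamma_j\|_{L^2}\le33$ and*

$$P(x^j)-P(u)\le\gamma_js_j\max\{R_j,\|u-x^j\|\}\qquad\text{for all }u. \tag{10}$$

The contraction keeps the radii of order at most $r_j$, which controls the term $N(R,s)$ in (4). Inequality (10) controls the objective error and the shift error $H$. Appendix A.2 gives the details.

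## 6 Lower Bound

Let $x^0=0$, and let $S_t$ be the union of the supports of the compressed vectors received in the first $t$ rounds. Call a method *zero-respecting* if it obeys the following rules.

- In round $t+1$, the $f_i$ are queried only at points supported in $S_t$.
- Each worker then compresses a vector supported in the union of $S_t$ and the supports of the gradients it has computed.
- The method stops at a stopping time $T$ and returns a point $\hat x$ supported in $S_T$.

Any side information may be exchanged. The class contains ADIANA and UDIANA when $\psi$ depends only on $\|x\|$, as it does in our construction. It excludes methods that take local steps between rounds.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\nu\in(0,1]$, $q\ge2$, $\omega\ge0$, and suppose $N_\epsilon\ge Cn_\nu$. In sufficiently large dimension, there are independent $\omega$-compressors and a problem satisfying Assumption 1 and (9) on which every zero-respecting method with $\mathbb EP(\hat x)-P^*\le\epsilon$ has*

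$$\mathbb ET\ge c\,\chi N_\epsilon.$$

The proof uses a smoothed maximum (Guzmán and Nemirovski, 2015), a power regularizer (Doikov, 2022), and orthogonal copies of a hard function (Woodworth and Srebro, 2016).

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 1

We first derive the theorem from Lemmas 1–3 and then prove the lemmas.

**Proof of Theorem 1.** Let $K_0$ be the least power of two satisfying (8). Since $\sigma$ is an absolute multiple of $sR$,

$$K_0=O\big(1+\sqrt{H/s}+N(R,s)/m+N(R,s)/n_\nu\big).$$

By Lemma 3, the trial with $K=2^lK_0$ is reached with probability at most $4^{-l}$. Hence Solve terminates almost surely.

Set aside the extra $m\iota$ rounds in an accepted test on $I$. By Lemma 3(2), a trial that is reached then costs $O(mK)$ rounds in expectation. The total is $O(mK_0)$, which is (4).

Let $\Upsilon=2R\|\bar e^{l_*}\|/\tau$ for the accepted trial. The error bound follows from (7) and Lemma 3(1). Minkowski's inequality over the trials gives

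$$\|\Upsilon\|_{L^2}\le\sqrt{12}\sum_{K\ge1}32^{-K/2}\le\tfrac34.$$

Whether a candidate lies in the inner half of the ball is determined by steps 1–3. If it does, then $l_*=K+\iota$. The same sum for $\Upsilon\mathbf 1_I$ therefore gains a factor $32^{-\iota/2}\le5^{-\iota}$. ∎

**Proof of Lemma 1.** Let $D_i$ be the Bregman divergence of $f_i$. Integrating the Hölder condition gives $D_i(z,u)\le L\|z-u\|^{1+\nu}$. Considering $\|z-u\|\le\lambda$ and $\|z-u\|>\lambda$ separately proves (5).

Let $\Delta=\nabla f_i(z)-\nabla f_i(u)\ne0$. Set $r=(\|\Delta\|/2L)^{1/\nu}$ and $z'=z-r\Delta/\|\Delta\|$. By convexity,

$$0\le D_i(z',u)=D_i(z,u)-r\|\Delta\|+D_i(z',z)\le D_i(z,u)-Lr^{1+\nu}.$$

Thus $\|\Delta\|^2=4L^2r^{2\nu}\le4L^{2/(1+\nu)}D_i(z,u)^{2\nu/(1+\nu)}$. Summing over $i$ and applying Jensen's inequality proves the first part of (6).

For the second part, put $t'=t+L\lambda^{1+\nu}$ and use $t^{2\nu/(1+\nu)}\le t'\,(L\lambda^{1+\nu})^{-(1-\nu)/(1+\nu)}$. ∎

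**Proof of Lemma 2.** Define

$$\mathcal D_k(z)=\sum_t\theta_tD(z,u_{k,t}),\qquad\mathcal G=\frac12\sum_{k=1}^K\big[B_{k-1}\mathcal D_k(y_{k-1})+B_{k-2}\mathcal D_k(y_{k-2})\big],$$

$$W=\mathbb E[A\Gamma+\mathcal G],\qquad\Sigma=\omega\sum_{k,t}\alpha_{k,t}^2\,\mathbb E\|\nabla\mathbf f(u_{k,t})-h^{k-1}\|_\circ^2.$$

All query points lie in the ball, so $\Sigma<\infty$. The compression errors are martingale differences and are conditionally independent across workers. Therefore

$$\mathbb E\|\bar e\|^2=\mathbb E\|e\|_\circ^2\le\Sigma/A^2. \tag{11}$$

*Step 1: bounding $W$ by $\Sigma$.* Fix a block $k$ and suppress its index. Let $v_t,w_t$ be the values after step $t$. Put $u_t^+=U_k(w_t)$ and $\Theta_t=\sum_{l\le t}\theta_l$, so that $\beta_t=\theta_t/\Theta_t$. Let $T_t$ be the tangent plane of $f$ at $u_t$.

We have $\Theta_tu_t^+=\Theta_{t-1}u_{t-1}^++\theta_tU_k(v_t)$ and $T_t\le f$. Hence

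$$\Theta_tf(u_t^+)\le\Theta_{t-1}f(u_{t-1}^+)+\theta_tT_t(U_k(v_t))+\Theta_tD(u_t^+,u_t).$$

Sum over $t$, multiply by $B_k$, and expand $U_k$:

$$B_kf(y_k)\le\sum_{l\in\{k-1,k-2\}}\frac{B_l}2\big[f(y_l)-\mathcal D_k(y_l)\big]+\sum_t\big[\alpha_tT_t(v_t)+B_k\Theta_tD(u_t^+,u_t)\big]. \tag{12}$$

Here $u_t^+-u_t=\frac{a_k\beta_t}{B_k}(v_t-v_{t-1})$. Also $a_k^2/B_k\le9$ and $\Theta_t\beta_t^2\le4/m^2$. Applying (5) with $\lambda=R(mK)^{-3/2}$ and then (8) gives

$$B_k\Theta_tD(u_t^+,u_t)\le\frac{36K^2E_1}{R^2}\|v_t-v_{t-1}\|^2+\frac{K^2E_1}{mK}\le\frac M4\|v_t-v_{t-1}\|^2+\frac{AE_1}{mK}. \tag{13}$$

Let $\zeta_t=\bar g_t-\nabla f(u_t)$. The optimality of $v_t$ and Young's inequality give, for every $z\in\operatorname{dom}\varphi$,

$$\begin{aligned}\alpha_t\big[(T_t+\varphi)(v_t)-(T_t+\varphi)(z)\big]\le{}&\frac M2\big(\|z-v_{t-1}\|^2-\|z-v_t\|^2\big)-\frac M4\|v_t-v_{t-1}\|^2\\&+\alpha_t\langle\zeta_t,z-v_{t-1}\rangle+\frac{\alpha_t^2}M\|\zeta_t\|^2.\end{aligned} \tag{14}$$

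At the end of block $k$, $w=\sum_t\theta_tv_{k,t}$. Telescoping the definition of $y_k$ therefore gives $Ay=\sum_{k,t}\alpha_{k,t}v_{k,t}$. By convexity,

$$A\varphi(y)\le\sum_{k,t}\alpha_{k,t}\varphi(v_{k,t}),\qquad Af(y)\le B_Kf(y_K)+\tfrac12B_{K-1}f(y_{K-1}).$$

Sum (12) over $k$, insert (13) and (14), and take $z=\arg\min(\bar\ell+\varphi)$. Since $v$ carries over between blocks, the distances telescope:

$$A\Gamma+\mathcal G\le\frac M2R^2+AE_1+\sum_{k,t}\Big[\alpha_{k,t}\langle\zeta_{k,t},z-v_{k,t-1}\rangle+\frac{\alpha_{k,t}^2}M\|\zeta_{k,t}\|^2\Big].$$

Split $z-v_{k,t-1}=(z-x)+(x-v_{k,t-1})$. The second part contributes zero in expectation. The first contributes at most $\frac M2R^2+\frac1{2M}\|\sum\alpha_{k,t}\zeta_{k,t}\|^2$. Thus $W$ is finite and

$$W\le\sigma A+AE_1+\frac{3\Sigma}{2M}. \tag{15}$$

*Step 2: bounding $\Sigma$ by $W$.* Apply (6) with $\lambda=Rn^{-1/2}K^{-3/2}$:

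$$\|\nabla\mathbf f(z)-\nabla\mathbf f(u)\|_\circ^2\le\Lambda\Big(D(z,u)+\frac{E_2}K\Big),\qquad\Lambda:=\frac{4K^2E_2}{R^2}\le\frac M{250}. \tag{16}$$

Let $\hat h^k=\sum_t\theta_t\nabla\mathbf f(u_{k,t})$, and define

$$X_k=\sum_t\theta_t\|\nabla\mathbf f(u_{k,t})-h^{k-1}\|_\circ^2,\qquad Y_k=\sum_t\theta_t\|\nabla\mathbf f(u_{k,t})-\hat h^{k-1}\|_\circ^2\quad(k\ge2).$$

Since $\omega\theta_t\le1/16$, we have $\Sigma\le\frac9{16}\sum_kk^2\mathbb EX_k$ and $\mathbb E\|h^k-\hat h^k\|_\circ^2\le\frac1{16}\mathbb EX_k$. The second bound gives $\mathbb EX_k\le2\mathbb EY_k+\frac18\mathbb EX_{k-1}$ for $k\ge2$. Multiply by $k^2$, use $k^2\le4(k-1)^2$, and sum:

$$\Sigma\le\frac98\,\mathbb E\Big[X_1+2\sum_{k=2}^Kk^2Y_k\Big]. \tag{17}$$

By (16) and Jensen's inequality, for any point $z$,

$$X_1\le2H^2+2\Lambda\Big(\mathcal D_1(p)+\frac{E_2}K\Big),\qquad Y_k\le2\Lambda\Big(\mathcal D_k(z)+\mathcal D_{k-1}(z)+\frac{2E_2}K\Big).$$

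For $k=2$, take $z=p$. The terms involving $p$ satisfy

$$\sum_k\mathcal D_k(p)\le\sum_ka_k\mathcal D_k(p)=A\,(f-\bar\ell)(p)\le A\Gamma.$$

For $k\ge3$, take the shared anchor $z=y_{k-2}$. Since $k^2\le9B_{k-2}$,

$$\sum_{k=3}^Kk^2\big[\mathcal D_k(y_{k-2})+\mathcal D_{k-1}(y_{k-2})\big]\le18\,\mathcal G.$$

The bracket in (17) is therefore at most $2H^2+\Lambda(18A\Gamma+72\mathcal G+8AE_2)$. Using (8) and (16),

$$\Sigma\le3H^2+81\Lambda(W+AE_2)\le\frac M3\,(W+1.001\,\sigma A).$$

Substituting in (15) gives $W\le3.003\,\sigma A$, and then $\Sigma\le2\sigma^2A^2/R^2$. Together with $\mathcal G\ge0$ and (11), this proves the lemma. ∎

**Proof of Lemma 3.** Put $Q=\bar\delta/\tau+R^2\|e\|_\circ^2/\tau^2$. Then $nQ\le\sum_ib_i\le n+2nQ$. So test (b) passes if $Q\le1$, and passing it implies $Q\le3$.

For the analysis, continue the recursion in (c) even after a rejection. By (3), conditionally on steps 1–3,

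$$\mathbb E\|\bar e^l\|^2=\mathbb E\|e^l\|_\circ^2\le32^{-l}\|e\|_\circ^2\qquad(l\ge1). \tag{18}$$

We have $\bar e=\sum_{l\le l_*}\bar c^l+\bar e^{l_*}$. On acceptance, (7) thus gives

$$\Gamma\le\bar\delta+\Phi(\bar G)+2R\|\bar e\|\le3\tau+\tau+\tau+2R\|\bar e^{l_*}\|.$$

Claim 1 follows from (18) and $Q\le3$.

Next, $\bar c^l=\bar e^{l-1}-\bar e^l$, and $\bar e^l$ has mean zero given $e^{l-1}$. For $l\ge2$, Markov's inequality and (18) give

$$\Pr\big(2R\|\bar c^l\|>2^{-l}\tau\big)\le132\cdot8^{-l}R^2\|e\|_\circ^2/\tau^2. \tag{19}$$

Test (c) is run only when $Q\le3$. Hence $\mathbb E[S\mathbf 1_{\rm reject}]\le1+396\sum_{l\ge2}l\,8^{-l}$, which is claim 2.

Now assume (8). After averaging over steps 1–3, (19) also holds for $l=1$, because $\mathbb E\|\bar e\|^2=\mathbb E\|e\|_\circ^2$. Lemma 2 bounds the three failure probabilities:

- Test (a) fails with probability at most $\mathbb E[\Gamma+2R\|\bar e\|]/\tau\le7\sigma/\tau$.
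- Test (b) fails with probability at most $\mathbb EQ\le4\sigma/\tau+2\sigma^2/\tau^2$.
- Test (c) fails with probability at most $38\sigma^2/\tau^2$.

With $\tau=50\sigma$, the sum is $0.236<1/4$. ∎

**Remark 1 (removing the header).** Definition 1 implies $\mathcal C(0)=0$. By Cauchy–Schwarz, it also implies $\Pr(\mathcal C(v)\ne0)\ge1/(1+\omega)$ for $v\ne0$.

Give each of the $O(\log(2n))$ header values a slot of $\lceil(1+\omega)\ln(100n)\rceil$ rounds. A worker compresses a nonzero vector in the slot of its value and zero in the others. The server treats silence as overflow. This causes no false acceptance and adds at most $0.01$ to the rejection probability, so Lemma 3 still holds.

Start the doubling at $K\asymp\log^2(2n)$, so that these rounds are absorbed in the cost of a trial. Theorem 2 then holds with compressed vectors only, with its first term multiplied by $O(\log^2(2n))$.

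### A.2 Proof of Theorem 2 and its corollaries

**Proof of Theorem 2.** *Accuracy.* The set $\partial P(x^0)$ contains a vector of norm at most $s_0$, so $Z_0\le R_0+4\rho(s_0)$. Lemma 4 gives

$$\|Z_{j+1}\|_{L^2}\le4\rho(s_j)+\tfrac14\|Z_j\|_{L^2}.$$

Since $\rho(s_j)\le2\rho(s_{j+1})$, induction yields

$$\|Z_j\|_{L^2}\le16\rho(s_j)+4^{-j}R_0\le16r_j,\qquad\|\bar R_j\|_{L^2}\le48r_j. \tag{20}$$

This proves the distance bound. Let $\Delta_j=P(x^j)-P^*$. Applying (10) at the nearest minimizer gives $\Delta_j\le\gamma_js_jZ_j$. By Cauchy–Schwarz, $\mathbb E\Delta_j\le528s_jr_j$.

*Cost of one call.* Put $N_j=N(r_j,s_j)$ and $k_j=1+N_j/n_\nu$. Then

$$\Xi(s_jr_j)=2s_j(N_j/n_\nu)^{\frac{1+3\nu}{2+2\nu}}\le2s_jk_j. \tag{21}$$

Let $H_j$ be the value of $\|\nabla\mathbf f(x^j)-h\|_\circ$ at the start of stage $j$. Let $H_{j,\iota}$ be its value when call $\iota$ to Solve begins.

In that call, the optimality of $p$ and (10) give

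$$D(x^j,p)\le F(x^j)-F(p)\le P(x^j)-P(p)\le\gamma_js_jR.$$

By (6), $H\le H_{j,\iota}+\Xi(\gamma_js_jR)$. Apply Theorem 1 and $\sqrt t\le1+t$. Including the preceding shift update, the conditional expected cost of the call is at most an absolute constant times

$$(1+\omega)\Big(1+\frac{H_{j,\iota}}{s_j}+\frac{\Xi(\gamma_js_jR)}{s_j}\Big)+\chi N(R,s_j). \tag{22}$$

The extra $m\iota$ rounds occur once per stage, so they add at most $m$ rounds per call. We now sum each term of (22) over the calls that are made.

*Number of calls.* Stage $j$ makes $6+\log_2(R_{j+1}/R_j)$ calls. By telescoping, Jensen's inequality and (20), the first $J$ stages make at most $6J+\log_2(16r_0/R_0)$ calls in expectation.

*Terms depending on $R$.* Both $N(R,s_j)$ and $\Xi(\gamma_js_jR)$ are concave positive powers of $R$. Their sums over the doubling radii are at most $C_\nu$ times their values at $\bar R_j$. By (20), both $\mathbb E\bar R_j$ and $\mathbb E[\gamma_j\bar R_j]$ are $O(r_j)$. Jensen's inequality and (21) bound the two expected sums by $O_\nu(N_j)$ and $O_\nu(s_jk_j)$.

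*Shift errors.* By (3), each shift update multiplies the expected error by at most $1/5$. Hence $\mathbb E\sum_\iota H_{j,\iota}\le\frac14\mathbb EH_j$.

Fix a minimizer $x^*$. Since $D(x^j,x^*)\le\Delta_j$, inequality (6) gives

$$H_{j+1}\le\sum_\iota H_{j,\iota}+\Xi(\Delta_j)+\Xi(\Delta_{j+1}).$$

Take expectations and use Jensen's inequality and (21):

$$\frac{\mathbb EH_{j+1}}{s_{j+1}}\le\frac12\,\frac{\mathbb EH_j}{s_j}+O(k_j).$$

Since $H_0\le s_0$, it follows that $\sum_{j<J}\mathbb EH_j/s_j=O(\sum_{j<J}k_j)$.

Finally, $(1+\omega)k_j\le1+\omega+\chi N_j$. Adding the three contributions proves the theorem. ∎

**Proof of Corollary 1.** Here $r_j\le2^{-j}r_0$, so $J=\lceil\log_2(4r_0/\sqrt\epsilon)\rceil$ suffices. Also $N_j\le\sqrt{2L/\mu}+\sqrt{2^{-j}LR_0/s_0}$. Substitute both bounds in Theorem 2. ∎

**Proof of Corollary 2.** Since $R_0\le\rho(s_0)$, we have $r_j\le2\rho(s_j)$. Take the first $J$ with $1056\,s_J\rho(s_J)\le\epsilon$.

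The quantity $s_j\rho(s_j)=\frac\mu2\rho(s_j)^q$ decreases by a factor between $2$ and $4$ per stage. Thus $J=O(\log(2s_0r_0/\epsilon))$, $s_J\rho(s_J)\asymp\epsilon$ and $\rho(s_J)\asymp(\epsilon/\mu)^{1/q}$.

Because $\nu<q-1$, the numbers $N(\rho(s_j),s_j)$ increase geometrically. Their sum over $j<J$ is therefore $O_{\nu,q}(N_\epsilon)$. ∎

**Proof of Lemma 4.** Condition on the start of stage $j$. Write $x=x^j$, $s=s_j$ and $d_j=\operatorname{dist}(x^j)$. For a call with radius $R$, put $\xi=(F(y)-F(p))/(sR)$. Strong convexity of $F$ gives

$$\|y-p\|\le R\sqrt{2\xi}. \tag{23}$$

*Final radius.* Suppose $R\ge4d_j$. Comparing $p$ with the minimizer of $P$ nearest to $x$ gives $\|p-x\|\le d_j\le R/4$. By (23), the stage can then continue only if $\xi>1/32$.

Theorem 1 gives $\|\xi\|_{L^2}\le6\eta$, conditionally on the start of the call. So the stage continues with conditional probability at most $\pi:=(192\eta)^2$.

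The first radius in the doubling sequence that is at least $4d_j$ is at most $2Z_j$. Hence the stage ends almost surely, and

$$\mathbb E\bar R_j^4\le(2Z_j)^4\sum_{l\ge0}(16\pi)^l\le(3Z_j)^4.$$

*Contraction.* From now on, $\xi$, $y$ and $p$ refer to the last call of the stage. This is the only call in which the event $I$ occurs. Theorem 1 and Minkowski's inequality give

$$\|\xi\|_{L^2}\le\eta\Big(5+\frac34\sum_{\iota\ge0}5^{-\iota}\Big)\le6\eta.$$

If $\xi<1/8$, then (23) and $\|y-x\|\le\bar R_j/2$ place $p$ in the interior of the ball. Thus $\frac s{\bar R_j}(x-p)\in\partial P(p)$. Assumption 2 then gives $d_{j+1}\le\rho(s)+\sqrt{2\xi}\,\bar R_j$.

If $\xi\ge1/8$, then $d_{j+1}\le d_j+\bar R_j/2\le\sqrt{2\xi}\,(\bar R_j+2d_j)$.

In both cases,

$$Z_{j+1}-4\rho(s)\le\frac{\bar R_j}{32}+4\sqrt{2\xi}\,(\bar R_j+2d_j).$$

By Hölder's inequality, the right side has $L^2$ norm at most $\big(\frac3{32}+14\sqrt{12\eta}\big)Z_j\le Z_j/4$.

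*Inequality (10).* For $j=0$, it holds with $\gamma_0=1$ by the choice of $s_0$.

For the next center $y=x^{j+1}$, take $u\in\operatorname{dom}\psi$ with $u\ne y$, and let $t=\min\{1,\bar R_j/(2\|u-y\|)\}$. The point $u'=y+t(u-y)$ lies in the ball, so

$$P(y)\le F(y)\le F(u')+\xi s\bar R_j\le(1-t)P(y)+tP(u)+\big(\xi+\tfrac12\big)s\bar R_j.$$

Therefore $P(y)-P(u)\le(\xi+\frac12)\,s\max\{\bar R_j,2\|u-y\|\}$. Since $s=2s_{j+1}$ and $\bar R_j=32R_{j+1}$, inequality (10) holds with $\gamma_{j+1}=32+64\xi$. Its $L^2$ norm is at most $33$. ∎

### A.3 Proof of Theorem 3

*One chain.* Fix an integer $k\ge1$ and $b>0$. Put $\lambda=b/k$ and $c_l=2b-l\lambda$ for $l=1,\dots,k$. On $\mathbb R^k$, define the convex function

$$\phi(z)=\max\Big\{\sum_lw_l(c_l-z_l)-\frac\lambda2\|w\|^2:\ w\ge0,\ \sum_lw_l\le1\Big\}.$$

Its gradient is minus the maximizer $w(z)$, and it is $1/\lambda$-Lipschitz. Hence

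$$\|\nabla\phi(z)-\nabla\phi(z')\|\le\min\{2,\|z-z'\|/\lambda\}\le2(\|z-z'\|/\lambda)^\nu.$$

We have $\phi\ge0$, and $\phi$ vanishes at $(c_1,\dots,c_k)$, a point of norm at most $2b\sqrt k$. If $z_k=0$, putting all the weight on coordinate $k$ gives $\phi(z)\ge b-\lambda/2\ge b/2$.

Suppose $z_l=0$ for all $l>j$. Then $w_l(z)=0$ for all $l>j+1$. Otherwise, moving weight from such an $l$ to $j+1$ would increase the objective at rate at least $\lambda(1-w_{j+1}+w_l)>0$. So one gradient advances the largest known index by at most one.

*The instance.* Choose $n'\in\{1,n\}$ and split $\mathbb R^{kn'}$ into $n'$ groups of $k$ coordinates. If $n'=n$, worker $i$ uses group $i$. If $n'=1$, all workers use the same group. Let $f_i$ be $\frac L2\lambda^\nu\phi$ applied to the worker's group. Assumption 1 then holds.

Set $\psi(x)=2^{q-2}\mu\|x\|^q$. Clarkson's inequality states that

$$\Big\|\frac{x+x^*}2\Big\|^q+\Big\|\frac{x-x^*}2\Big\|^q\le\frac{\|x\|^q+\|x^*\|^q}2.$$

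Combining it with convexity of $f$ and $P(\frac{x+x^*}2)\ge P^*$ gives (9).

Let $\mathcal C_i(v)=(1+\omega)v$ with probability $1/(1+\omega)$, which we call a success, and $\mathcal C_i(v)=0$ otherwise. This is an $\omega$-compressor.

Define $R$ by $2^{q-2}\mu R^q=\epsilon$, and choose

$$k=\bigg\lfloor\Big(\frac{LR^{1+\nu}}{96\,\epsilon\,(n')^{(1+\nu)/2}}\Big)^{\frac2{1+3\nu}}\bigg\rfloor,\qquad b=\frac R{2\sqrt{kn'}}.$$

Since $R\ge\frac12(\epsilon/\mu)^{1/q}$, a large enough $C$ ensures $k\ge1$ and $k=\Omega\big(N_\epsilon/(n')^{(1+\nu)/(1+3\nu)}\big)$. The function $f$ vanishes at a point of norm at most $R$, so $P^*\le\epsilon$.

*Counting rounds.* Suppose that, for every group, its last coordinate lies outside $S_T$ with probability at least $1/2$. Then

$$\mathbb EP(\hat x)\ge\frac{L\lambda^\nu b}8\ge\frac{LR^{1+\nu}}{32\,(n')^{(1+\nu)/2}k^{(1+3\nu)/2}}\ge3\epsilon.$$

This contradicts $\mathbb EP(\hat x)-P^*\le\epsilon$. So the last coordinate of some group is reached with probability greater than $1/2$.

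For $n'=1$, reaching it takes at least $k$ rounds. Thus $\mathbb ET\ge k/2=\Omega(N_\epsilon)$.

For $n'=n$, it takes at least $k$ successes of the worker that owns the group. By Wald's identity, the expected number of these successes is $\mathbb ET/(1+\omega)$. Thus $\mathbb ET\ge(1+\omega)k/2=\Omega((1+\omega)N_\epsilon/n_\nu)$.

Choosing the harder of the two instances gives $\mathbb ET=\Omega(\chi N_\epsilon)$. ∎
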